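\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tg}{\tilde g}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}

\title{Rates of metastability of polylogarithmic depth for convex minimization in CAT(0) spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Leu\c stean and Sipo\c s obtained a rate of metastability for the proximal point algorithm in a CAT(0) space with modulus of total boundedness $\alpha$. At accuracy $1/(k+1)$, it iterates the counterfunction $\alpha(4k+3)$ times. We ask how many iterations are needed by the best method using the same resolvents. We construct a method that converges to a minimizer and needs a number of iterations polylogarithmic in $\alpha$, at all accuracies simultaneously. In finite covering dimension the number is $(\log\alpha)^{1+o(1)}$, and the exponent $1$ is optimal. Without a bound on the dimension, the best exponent lies between $2$ and $6$.
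\end{abstract}

\section{Introduction}

Let $X$ be a complete CAT(0) space and let $f:X\to(-\infty,+\infty]$ be convex, lower semicontinuous (lsc) and proper, with a nonempty set $F$ of minimizers. The resolvent of $f$ with weight $\gamma>0$ is
$$J_{\gamma f}(x):={\arg\!\min}_{y\in X}\left[\gamma f(y)+\frac12d^2(x,y)\right].$$
Ba\v c\'ak \cite{Bac13} showed that the proximal point algorithm $x_{n+1}:=J_{\gamma_nf}x_n$ converges weakly to a point of $F$ when $\sum\gamma_n=\infty$. If $X$ is compact, the convergence is strong.

The quantitative form that proof mining \cite{Koh08} gives to such a statement is a \emph{rate of metastability}, in the terminology of Tao \cite{Tao08}. For $k\in\N$ and a counterfunction $g:\N\to\N$, this is a bound on some $N$ satisfying
\begin{equation}\label{meta}
\forall s,t\in[N,N+g(N)]\quad\left(d(x_s,x_t)\le\frac1{k+1}\right).
\end{equation}
Leu\c stean and Sipo\c s found such a rate using the analysis of Fej\'er monotone sequences in \cite{KLN18}. They measure closeness to $F$ by the sets
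$$AF_k:=\left\{x\in X\mid d(x,J_{\gamma_if}x)\le\frac1{k+1}\text{ for all }i\le k\right\}.$$

\begin{theorem}[{\cite[Theorem 3.5]{LS18}}]\label{LS}
If $X$ has a modulus of total boundedness $\alpha$, then $(x_n)$ has a rate of metastability obtained by iterating $\alpha(4k+3)$ times a function built from $g$, $k$, a bound on $d(x_0,F)$ and data on the weights. A similar rate with $\alpha(8k+7)$ iterations also ensures that $x_t\in AF_k$ for all $t\in[N,N+g(N)]$.
\end{theorem}

For rapidly growing $g$, the size of such a rate is governed by the number of iterations, which we call its \emph{depth}. The depth reflects how often a sequence can appear to have settled and then move again; see \cite{KS14}. In Theorem~\ref{LS} it is the number of points in a net of $X$, as though each candidate for the limit had to be tried in turn. We ask whether this cost belongs to the minimization problem or only to the algorithm:
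\begin{quote}
\emph{Among all methods that evaluate resolvents of $f$ and always converge to a minimizer, how small can the depth be in terms of $\alpha$?}
\end{quote}
The depth of the proximal point algorithm itself is at least $k/2$, even on $[0,1]$: take $f(x)=x/k$, $\gamma_n=1$ and $x_0=1$, and apply Lemma~\ref{fluct} below.

We show that the answer is governed by $\log\alpha$. Theorem~\ref{main} gives a method that evaluates one resolvent per step, at its current iterate, and satisfies both conclusions of Theorem~\ref{LS}. Its depth is $(\log\alpha)^{1+o(1)}$ if $X$ has finite covering dimension, and at most $(\log\alpha)^{6+o(1)}$ in general. Here $\alpha$ is evaluated at a linear function of $k$ in the first case and at a polynomial in the second. For example, if $\alpha(k)=O(k^D)$, the depth $O(k^D)$ of Theorem~\ref{LS} is replaced by $(\log k)^{1+o(1)}$. Theorem~\ref{lower} shows that no method has depth $o(\log k)$ on the unit square, and that an exponent valid for all spaces is at least $2$.

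The earlier bounds known to us for general convex functions are at least linear in $k$. Browder's approximants, and resolvents with increasing weights, have depth $O(k^2)$ on bounded spaces, without any compactness \cite{Koh11,KL12,Sip22}. In $\R^n$ one can select points from nested convex bodies with bounded total movement \cite{BKLLS20}, but a bound on length gives only depth $O(k)$. Selectors of this kind are applied to optimization in \cite{MRG26}. Bounds based on total boundedness have also been extended to stochastic algorithms \cite{NPP26}.

Logarithmic bounds are familiar for a different task, that of finding \emph{one} approximate solution of prescribed accuracy. This is done by cutting at centerpoints, in Euclidean space \cite{NY83}, on Hadamard manifolds \cite{Rus18} and for $\ell_p$-contractions \cite{HLSW25}. An approximate minimizer can be far from $F$, however, and successive centerpoints can keep making large jumps while the search region becomes thinner. The difficulty here is to keep the work done at fine scales from causing movement at coarse ones.

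Our construction adapts several known ideas. The centres we use are approximate versions of Greenberg's majority equilibria \cite{Gre79}, and we find them by Brouwer's theorem, as in \cite{Rus18,HLSW25}. Graph decompositions \cite{LiS93} replace the dimension when it is infinite. The measures whose centres we take maximize an entropy summed over all scales. Entropies of this type serve as regularizers for the $k$-server problem \cite{BCLLM18}, and the stability of the maximizers comes from Csisz\'ar's inequality \cite{Csi75}.

Section~2 treats centres, Section~3 constructs and analyses the method, and Section~4 proves the lower bounds. We first fix some definitions.

We write $\N=\{0,1,\dots\}$, and intervals of indices consist of integers. A function $\alpha:\N\to\N$ is a \emph{modulus of total boundedness} for $X$ if among any $\alpha(k)+1$ points there are two at distance at most $1/(k+1)$. Let $P(r)$ be the largest size of an $r$-separated subset of $X$, meaning one whose mutual distances exceed $r$. Then $P(r)\le\alpha(k)$ whenever $r\ge1/(k+1)$. The covering dimension of $X$ is denoted by $\dim X$.

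\begin{definition}
A \emph{resolvent method} on $X$ is a deterministic rule which, at each time $t\in\N$, uses the answers received so far to choose an iterate $z_t\in X$, a query point $q_t\in X$ and a weight $\lambda_t>0$. It then receives the answer $J_{\lambda_tf}q_t$. The method is \emph{convergent} if $(z_t)$ converges to a minimizer of $f$ for every convex lsc proper $f$ that has one.
\end{definition}

As usual in oracle complexity, the rule may depend on $X$, and computations not involving $f$ are unrestricted.

Put $\tg(n):=n+g(n)+1$. A sequence has \emph{depth at most $W$ at $k$} if, for every $g$, some $N\le\tg^{(W)}(0)$ satisfies \eqref{meta}. It has \emph{$m$ fluctuations at $k$} if there are $s_1<t_1<s_2<\dots<s_m<t_m$ with $d(x_{s_i},x_{t_i})>1/(k+1)$ for all $i$. The following relation between these notions is standard.

\begin{lemma}\label{fluct}
If a sequence has $m$ fluctuations and depth at most $W$ at $k$, then $W\ge m$.
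\end{lemma}
\begin{proof}
Assume that $m\ge1$. Put $s_0:=-1$ and choose $g$ with $N+g(N)=t_i$ for $s_{i-1}<N\le s_i$. Then \eqref{meta} fails for every $N\le s_m$. On the other hand, $\tg^{(l)}(0)=t_l+1\le s_m$ for $1\le l<m$.
\end{proof}

\section{Preliminaries on centres in CAT(0) spaces}

From now on $X$ is a compact CAT(0) space with more than one point, and $b\ge1$ is an integer bounding its diameter.

We use some standard facts, which can be found in \cite{Stu03}. Distance functions are convex, and the projection $\pi_Y$ onto a closed convex set $Y$ is nonexpansive. The barycentre of finitely many given points depends continuously on their weights. It lies in every closed ball containing the points of positive weight. If $m$ is the midpoint of $x$ and $y$, then for all $p$,
\begin{equation}\label{cn}
d^2(m,p)\le\frac12d^2(x,p)+\frac12d^2(y,p)-\frac14d^2(x,y).
\end{equation}
Finally, any four points satisfy
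\begin{equation}\label{quad}
d^2(x,p)+d^2(y,q)\le d^2(y,p)+d^2(x,q)+2d(x,y)d(p,q).
\end{equation}

For $x,y\in X$, consider the closed set
$$D(x,y):=\{p\in X\mid d(y,p)\le d(x,p)\}.$$
If $T$ is nonexpansive, then $D(x,Tx)$ contains all its fixed points. The sets $D(x,y)$ need not be convex.

\begin{lemma}\label{mid}
Let $m$ be the midpoint of $x$ and $y$, and let $p\in D(x,y)$. Then
\begin{enumerate}[(i)]
\item $d^2(m,p)\le d^2(x,p)-\frac14d^2(x,y)$;
\item every $q$ with $d(p,q)\le\frac14d(x,y)$ belongs to $D(x,m)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from \eqref{cn}. By \eqref{quad} and (i),
$$d^2(x,q)-d^2(m,q)\ge d^2(x,p)-d^2(m,p)-d(x,y)d(p,q)\ge0,$$
which proves (ii).
\end{proof}

All measures below are Borel probability measures on $X$.

\begin{definition}
A point $x$ is a \emph{$(\delta,\eps)$-centre} of $\mu$ if $\mu(D(x,y))\le1-\delta$ for every $y$ with $d(x,y)>\eps$.
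\end{definition}

The attainable values of $\delta$ depend on a substitute for the dimension at scale $\eps$.

\begin{definition}\label{adm}
An integer $h\ge1$ is \emph{$\eps$-admissible} if at least one of the following holds:
\begin{enumerate}[(a)]
\item $h\ge4b^2/\eps^2$;
\item $X$ has a finite open cover by sets of diameter at most $\eps^2/(8b)$ such that no point lies in more than $h$ of them.
\end{enumerate}
\end{definition}

If $\dim X\le n$, then $n+1$ is $\eps$-admissible for every $\eps>0$. For arbitrary $X$ we use the ball-growing argument of \cite{LiS93}.

\begin{lemma}\label{cover}
Let $\tau:=\eps^4/(192b^3)$. Every integer $h>\log_2P(\tau)$ is $\eps$-admissible.
\end{lemma}
\begin{proof}
Suppose that (a) fails. Let $S$ be a maximal $\tau$-separated set. Then $|S|<2^h$, and the open balls of radius $3\tau/2$ about its points cover $X$. Join two points of $S$ by an edge if their distance is less than $3\tau$.

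We divide $S$ into clusters, working in rounds. During a round we have a set $A$ of available points, which at the start of the first round is $S$. Choose $v\in A$. Let $B_r$ consist of the points reachable from $v$ by a path in $A$ with at most $r$ edges, and take the least $r\ge0$ with $|B_{r+1}|\le2|B_r|$. Then $2^r\le|B_r|<2^h$, so $r\le h-1$. Declare $B_r$ a cluster, postpone $B_{r+1}\setminus B_r$ to the next round, and remove $B_{r+1}$ from $A$. Repeat until $A$ is empty.

A round postpones at most half of its points, so $h$ rounds suffice. No edge joins two clusters of the same round. For each cluster, take the union of the open balls of radius $3\tau/2$ about its points. These sets cover $X$, and those coming from the same round are disjoint. Their diameters are at most
$$6(h-1)\tau+3\tau\le6h\tau\le\frac{24b^2\tau}{\eps^2}=\frac{\eps^2}{8b}.$$
Hence (b) holds.
\end{proof}

The next result says that a centre at a coarse scale can be replaced by a \emph{nearby} centre at any finer scale.

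\begin{proposition}\label{refine}
Let $h$ be $\eps$-admissible, $0<\delta\le1/h$ and $R>0$. If $a$ is an $(h\delta,R)$-centre of $\mu$, then $\mu$ has a $(\delta,\eps)$-centre at distance at most $2R$ from $a$.
\end{proposition}
\begin{proof}
Assume first that Definition~\ref{adm}(a) holds, and put $x_0:=a$. If $x_i$ is not a $(\delta,\eps)$-centre, choose $y_i$ such that
\begin{equation}\label{beaten}
d(x_i,y_i)>\eps\quad\text{and}\quad\mu(A_i)>1-\delta,\quad\text{where }A_i:=D(x_i,y_i).
\end{equation}
Let $x_{i+1}$ be the midpoint of $x_i$ and $y_i$. If this could be done for all $i<h$, there would be a point $p\in\bigcap_{i<h}A_i$, because $h\delta\le1$. Lemma~\ref{mid}(i) would then give $d^2(x_h,p)<b^2-h\eps^2/4\le0$. So the process stops at a $(\delta,\eps)$-centre $x_i$ with $i<h$. By the same lemma, $D(a,x_i)$ contains $\bigcap_{l<i}A_l$, whose measure exceeds $1-h\delta$. The assumption on $a$ now gives $d(a,x_i)\le R$.

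Assume next that (b) holds. Let $Y$ be the closed ball of radius $2R$ about $a$, and suppose that it contains no $(\delta,\eps)$-centre. For each member $U_i$ of the cover that meets $Y$, choose $x_i\in U_i\cap Y$ and $y_i$ satisfying \eqref{beaten}. Let $m_i$ be their midpoint. For $p\in A_i$, Lemma~\ref{mid}(i) gives $d(x_i,p)-d(m_i,p)>\eps^2/(8b)$. Therefore
\begin{equation}\label{closer}
d(m_i,p)<d(x,p)\qquad\text{for all }x\in U_i,\ p\in A_i.
\end{equation}
Take a partition of unity on $Y$ subordinate to these $U_i$, and view it as a continuous map $\varphi$ from $Y$ to a standard simplex. For $\lambda$ in that simplex, let $\beta(\lambda)$ be the barycentre of the $m_i$ with weights $\lambda_i$. By Brouwer's theorem, $\varphi\circ\pi_Y\circ\beta$ has a fixed point $\lambda$. Put
$$y:=\beta(\lambda),\qquad x:=\pi_Y(y),\qquad I:=\{i\mid\lambda_i>0\},\qquad A:=\bigcap_{i\in I}A_i.$$
We have $x\in U_i$ for all $i\in I$. Hence $|I|\le h$ and $\mu(A)>1-h\delta\ge0$. By \eqref{closer}, every $p\in A$ satisfies
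$$d(y,p)\le\max_{i\in I}d(m_i,p)<d(x,p).$$
In particular $y\ne x$. Thus $y\notin Y$, and $x$ is the point of the segment $[a,y]$ at distance $2R$ from $a$. Convexity gives $d(x,p)\le\max\{d(a,p),d(y,p)\}$, so $d(x,p)\le d(a,p)$ for all $p\in A$. We conclude that $\mu(D(a,x))>1-h\delta$ although $d(a,x)>R$. This contradicts the assumption on $a$.
\end{proof}

Every point is vacuously a $(1,b)$-centre. It follows that every measure has a $(1/h,\eps)$-centre when $h$ is $\eps$-admissible.

\section{Quantitative results on the maximum entropy method}

The method has three sequences of parameters, indexed by $j\ge1$:
\begin{enumerate}[(i)]
\item scales $\eps_j>0$ with $\eps_{j+1}\le\eps_j/2$;
\item integers $h_j$ such that $h_j$ is $\eps_j$-admissible;
\item a nondecreasing sequence $L_j\ge\max\{1,\ln P(\eps_j/8)\}$.
\end{enumerate}
They will be specified in the proof of Theorem~\ref{main}. Set
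$$w_j:=\frac1{2^jL_j},\qquad\delta_j:=\frac1{4^{j-1}h_1\cdots h_j},\qquad Q_j:=8^jh_1\cdots h_jL_j.$$
With $Q_0:=1$, we have
\begin{equation}\label{param}
h_{j+1}\delta_{j+1}=\frac{\delta_j}4,\qquad\frac1{Q_j}=\frac{w_j\delta_j}4,\qquad Q_j\ge8Q_{j-1}.
\end{equation}

For each $j$, fix a maximal $\eps_j/8$-separated set $S_j$. Fix also a continuous partition of unity $(\varphi_{j,c})_{c\in S_j}$ subordinate to the open balls of radius $\eps_j/4$ about its points. A measure $\mu$ induces a probability vector $\mu^j$ on $S_j$, given by $\mu^j(c):=\int\varphi_{j,c}\,d\mu$. Define
$$V(\mu):=\sum_{j\ge1}w_j\Ent(\mu^j),\qquad\text{where }\Ent(u):=-\sum_cu(c)\ln u(c).$$
The $j$-th term lies between $0$ and $2^{-j}$. Hence $V$ is weak* continuous and takes values in $[0,1]$. In particular, it attains a maximum among the measures supported on any nonempty closed set.

\begin{lemma}\label{entropy}
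Let $\mu$ maximize $V$ among the measures supported on a closed set $E$, and let $\nu$ be supported on $E$. Then for all $j$ and all $C\subseteq S_j$,
$$\mu^j(C)\le2\nu^j(C)+\frac2{w_j}\big(V(\mu)-V(\nu)\big).$$
\end{lemma}
\begin{proof}
Write $\KL(u\|v):=\sum_{u(c)>0}u(c)\ln(u(c)/v(c))$, which is nonnegative for probability vectors. Let $0<s<1$ and $\rho:=(1-s)\mu+s\nu$. For each $i$ we have the identity
$$\Ent(\rho^i)=(1-s)\big(\Ent(\mu^i)+\KL(\mu^i\|\rho^i)\big)+s\big(\Ent(\nu^i)+\KL(\nu^i\|\rho^i)\big).$$
Consequently
$$V(\mu)\ge V(\rho)\ge(1-s)V(\mu)+sV(\nu)+sw_j\KL(\nu^j\|\rho^j),$$
and so $w_j\KL(\nu^j\|\rho^j)\le V(\mu)-V(\nu)$. By Jensen's inequality,
\begin{align*}
-\nu^j(C)-\KL(\nu^j\|\rho^j)&=\sum_{\nu^j(c)>0}\nu^j(c)\ln\frac{e^{-\mathbf1_C(c)}\rho^j(c)}{\nu^j(c)}\\
&\le\ln\big(1-(1-e^{-1})\rho^j(C)\big)\le-\frac12\rho^j(C).
\end{align*}
Combine the two estimates and let $s\to0$.
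\end{proof}

It follows that a centre remains usable until the maximal entropy has dropped by a definite amount.

\begin{lemma}\label{persist}
Let $\mu$ and $\nu$ be as in Lemma~\ref{entropy}, with $V(\mu)-V(\nu)\le1/Q_j$. Then every $(\delta_j,\eps_j)$-centre of $\mu$ is a $(\delta_j/4,2\eps_j)$-centre of $\nu$.
\end{lemma}
\begin{proof}
Let $a$ be a $(\delta_j,\eps_j)$-centre of $\mu$. Let $d(a,y)>2\eps_j$, and let $m$ be the midpoint of $a$ and $y$. Denote by $C$ the set of all $c\in S_j$ such that $\varphi_{j,c}$ vanishes on $D(a,y)$. Then
$$\nu^j(C)\le1-\nu(D(a,y)).$$
If $c\notin C$, the set $\{\varphi_{j,c}>0\}$ meets $D(a,y)$. Its diameter is at most $\eps_j/2<d(a,y)/4$, so it is contained in $D(a,m)$ by Lemma~\ref{mid}(ii). Since $d(a,m)>\eps_j$, we get
$$1-\mu^j(C)\le\mu(D(a,m))\le1-\delta_j.$$
Lemma~\ref{entropy} and \eqref{param} now give
$$\delta_j\le\mu^j(C)\le2\big(1-\nu(D(a,y))\big)+\frac{\delta_j}2.$$
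Therefore $\nu(D(a,y))\le1-\delta_j/4$.
\end{proof}

We can now describe the method. Let $T_1,T_2,\ldots:X\to X$ be nonexpansive maps with a common fixed point. We maintain a closed set $E_t$, starting from $E_0:=X$, and a list $s_1<\dots<s_l$ of earlier times, which is initially empty. At time $t$ we do the following.
\begin{enumerate}[(1)]
\item Choose $\mu_t$ maximizing $V$ among the measures supported on $E_t$, and put $v_t:=V(\mu_t)$.
\item If $v_{s_i}-v_t>1/Q_i$ for some $i\le l$, take the least such $i$ and delete $s_i,\dots,s_l$. We then say that \emph{level $i$ expires} at time $t$.
\item Let $j-1$ be the length of the remaining list. Choose a $(\delta_j,\eps_j)$-centre $z_t$ of $\mu_t$. If $j\ge2$, choose it so that $d(z_t,z_{s_{j-1}})\le4\eps_{j-1}$. Append $s_j:=t$ to the list, and call $j$ the \emph{level} of $t$.
\item Evaluate $T_jz_t$ and put $E_{t+1}:=E_t\cap D(z_t,T_jz_t)$.
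\end{enumerate}
All choices are made by a fixed rule. Each $E_t$ contains the common fixed points, so step (1) is possible. The sequence $(v_t)$ is nonincreasing and lies in $[0,1]$.

Step (3) is possible for $j=1$ because $\delta_1=1/h_1$. If $j\ge2$, the entry $s_{j-1}$ has survived step (2). By Lemma~\ref{persist} and \eqref{param}, $z_{s_{j-1}}$ is then an $(h_j\delta_j,2\eps_{j-1})$-centre of $\mu_t$, and Proposition~\ref{refine} provides $z_t$.

\begin{proposition}\label{count}
Let $j\ge1$.
\begin{enumerate}[(i)]
\item At most $2Q_j$ times have level at most $j$.
\item If all times in an interval $I$ have level greater than $j$, then for all $s,t\in I$,
$$d(z_s,z_t)\le16\eps_j\quad\text{and}\quad d(z_t,T_jz_t)\le18\eps_j.$$
\end{enumerate}
\end{proposition}
\begin{proof}
(i) If level $i$ expires at time $t$, then $v$ has dropped by more than $1/Q_i$ between the times $s_i$ and $t$. For fixed $i$, these periods overlap only at their endpoints. Hence level $i$ expires at most $Q_i$ times.

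Let $n_i$ be the number of times of level $i$. If $t>0$ has level $i$, then either level $i$ expires at $t$, or nothing is deleted and $t-1$ has level $i-1$. Thus $n_1\le1+Q_1$, and $n_i\le n_{i-1}+Q_i$ for $i\ge2$. By \eqref{param},
$$n_i\le Q_0+\dots+Q_i\le\frac87Q_i,\qquad n_1+\dots+n_j\le\left(\frac87\right)^2Q_j\le2Q_j.$$

(ii) The first $j$ entries of the list were created before $I$ and do not change during $I$. Put $a:=z_{s_j}$. Consecutive entries of the list always satisfy $d(z_{s_i},z_{s_{i+1}})\le4\eps_i$. So for $t\in I$,
$$d(z_t,a)\le4\sum_{i\ge j}\eps_i\le8\eps_j,$$
which gives the first inequality.

Since $s_j$ survives step (2) at time $t$, Lemma~\ref{persist} shows that $a$ is a $(\delta_j/4,2\eps_j)$-centre of $\mu_t$. But $E_t\subseteq D(a,T_ja)$, by step (4) at time $s_j$, so $\mu_t(D(a,T_ja))=1$. This forces $d(a,T_ja)\le2\eps_j$. As $T_j$ is nonexpansive,
$$d(z_t,T_jz_t)\le2d(z_t,a)+d(a,T_ja)\le18\eps_j.\qedhere$$
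\end{proof}

To apply this to minimization, recall from \cite[Sections 2 and 3]{LS18} that each $J_{\gamma f}$ is nonexpansive with fixed point set $F$, and that $F=\bigcap_kAF_k$. Here $F\ne\emptyset$ by compactness. We also need that $d(x,J_{\gamma f}x)$ is nondecreasing in $\gamma$. To see this, let $\gamma<\gamma'$, $y:=J_{\gamma f}x$ and $y':=J_{\gamma'f}x$. Testing the minimality of each point against the other gives
$$\left(\frac1\gamma-\frac1{\gamma'}\right)\big(d^2(x,y)-d^2(x,y')\big)\le0.$$

\begin{theorem}\label{main}
Let $X$ be a compact CAT(0) space of diameter at most $b$ with modulus of total boundedness $\alpha$, and let $(\gamma_i)$ be any sequence of positive weights. Let $W$ be the function $W_{b,\alpha}$ of Table~\ref{tab} or, if $\dim X\le n$, the function $W^*_{n,\alpha}$. There is a resolvent method, which queries only at its iterates and uses only weights from $(\gamma_i)$, such that for every convex lsc proper $f$:
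\begin{enumerate}[(i)]
\item $(z_t)$ converges to a minimizer of $f$;
\item for every $k$, there are at most $W(k)$ times $t$ with $z_t\notin AF_k$;
\item for all $k$ and $g$, there is an $N\le\tg^{(W(k))}(0)$ such that for all $s,t\in[N,N+g(N)]$,
$$d(z_s,z_t)\le\frac1{k+1}\quad\text{and}\quad z_t\in AF_k.$$
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{|l|}
\hline\\[-2mm]
$H(k):=2+\big\lfloor\log_2\alpha\big(2^{29}b^3(k+1)^4\big)\big\rfloor$\\[2mm]
$W_{b,\alpha}(k):=4H(k)^6\lceil\log_2H(k)\rceil^3$\\[4mm]
$H^*(k):=2+\big\lfloor\log_2\alpha\big(288(k+1)\big)\big\rfloor$\\[2mm]
$W^*_{n,\alpha}(k):=H^*(k)\,(32n+32)^{\left\lceil\sqrt{\log_2H^*(k)}\right\rceil}$\\[2mm]
\hline
\end{tabular}
\caption{The depths $W_{b,\alpha}$ and $W^*_{n,\alpha}$}\label{tab}
\end{table}

\begin{proof}
Run the method with $T_j:=J_{\Gamma_jf}$, where $\Gamma_j:=\max\{\gamma_i\mid i\le1/\eps_j\}$. We shall choose the parameters so that for every $k$ there is a $j$ with
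\begin{equation}\label{goal}
18\eps_j\le\frac1{k+1}\quad\text{and}\quad2Q_j\le W(k).
\end{equation}

Let us first see that this suffices. Given $k$ and such a $j$, call a time exceptional if its level is at most $j$. By Proposition~\ref{count}, there are at most $W(k)$ exceptional times. On any interval avoiding them, the iterates are within $1/(k+1)$ of each other. They also lie in $AF_k$, since $\gamma_i\le\Gamma_j$ for $i\le k$. This proves (ii). It also shows that $(z_t)$ is Cauchy and that its limit belongs to each of the closed sets $AF_k$, which proves (i). For (iii), put $N_l:=\tg^{(l)}(0)$. The intervals $[N_l,N_l+g(N_l)]$ with $0\le l\le W(k)$ are disjoint, so one of them contains no exceptional time.

We turn to the parameters. Define a function $G$ and thresholds $\Lambda_i$, $i\ge1$, by
\begin{align*}
G(\eps)&:=\log_2P(\eps/8),&\Lambda_i&:=2^{i^2}&&\text{if }W=W^*_{n,\alpha},\\
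G(\eps)&:=1+\log_2P\big(\eps^4/(192b^3)\big),&\Lambda_i&:=2^{2^i}&&\text{if }W=W_{b,\alpha}.
\end{align*}
The function $G$ is nonincreasing. It tends to infinity as $\eps\to0$, because $X$ contains a nontrivial segment. Assign to each $\eps\in\{1,\frac12,\frac14,\dots\}$ its \emph{class}, the least $i$ with $G(\eps)\le\Lambda_i$. Each class that occurs consists of finitely many consecutive powers of $\frac12$.

Let $i_1<i_2<\dots$ be the classes that occur. Let $\eps_j$ be the smallest number of class $i_j$, and put $L_j:=\Lambda_{i_j}$. Set $h_j:=n+1$ in the first case and $h_j:=\Lambda_{i_j}$ in the second. The requirements on the parameters are then satisfied. In the second case this uses Lemma~\ref{cover} and the inequality $\eps^4/(192b^3)\le\eps/8$.

Given $k$, take the power $\eps$ of $\frac12$ with
$$\frac1{36(k+1)}<\eps\le\frac1{18(k+1)},$$
and let $i_j$ be its class. Then $\eps_j\le\eps$, which is the first half of \eqref{goal}. Note also that $j\le i_j$.

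In the first case, $G(\eps)\le H^*:=H^*(k)$. Hence $i_j\le i:=\lceil\sqrt{\log_2H^*}\rceil$, and
$$2Q_j\le2(8n+8)^i\,2^{i^2}=(32n+32)^i\,2^{(i-1)^2}\le(32n+32)^iH^*.$$

In the second case, $G(\eps)\le H:=H(k)$, because $192\cdot36^4<2^{29}$. Put $i:=i_j$. Then $2^{2^{i-1}}\le H$, by the definition of the class if $i\ge2$ and because $H\ge2$ if $i=1$. Thus $\Lambda_i\le H^2$ and $8^i\le8(\log_2H)^3$. Since $h_1\cdots h_j\le\Lambda_1\cdots\Lambda_i=\Lambda_i^2/4$, we obtain
$$2Q_j\le\frac12\,8^i\Lambda_i^3\le4H^6(\log_2H)^3.$$
This proves \eqref{goal} in both cases.
\end{proof}

Taking $T_j:=T$ for all $j$, the same proof applies to any nonexpansive map $T:X\to X$. The iterates converge to a fixed point of $T$, and (ii) and (iii) hold with $AF_k$ replaced by $\{x\mid d(x,Tx)\le1/(k+1)\}$.

\section{Lower bounds on the depth}

The bounds in this section hold for all convergent resolvent methods. These may use arbitrarily large weights and may query far from their iterates.

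Let $Y$ be a compact CAT(0) space and fix $k$. Let $\mathcal K_0$ be the family of nonempty closed convex subsets of $Y$. A set $K\in\mathcal K_0$ belongs to $\mathcal K_{m+1}$ if for every $y\in Y$ there is a $K'\in\mathcal K_m$ with $K'\subseteq K$ and $d(y,K')>1/(k+1)$. Since $\pi_K$ is nonexpansive, it is enough to check this for $y\in K$. A closed convex set containing a member of $\mathcal K_m$ is itself a member.

We use a resisting oracle, as in \cite{NY83}. An extra coordinate allows it to delay its decisions about $Y$ for as long as necessary.

\begin{proposition}\label{adversary}
Suppose that $Y\in\mathcal K_m$, and let $X:=Y\times[0,1]$ with the product metric. For every convergent resolvent method on $X$, there is a Lipschitz convex function for which the iterates have $m$ fluctuations at $k$.
\end{proposition}
\begin{proof}
Call $(t,f)$ a \emph{position over $K$} if the following hold:
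\begin{itemize}
\item $f:X\to[0,\infty)$ is convex and $1$-Lipschitz;
\item its zero set is $K\times I$ for some nondegenerate closed interval $I\subseteq[0,1]$;
\item $f$ is positive at the first $t$ answers $a_0,\dots,a_{t-1}$ that the method receives when run on $f$.
\end{itemize}
The zero function at time $0$ is a position over $Y$.

A \emph{modification} replaces $f$ by $\max\{f,c\psi\}$. Here $\psi\ge0$ is convex and $1$-Lipschitz, and $c\in(0,1]$ is so small that $c\max\psi\le f(a_s)/2$ for all $s<t$. No sequence of modifications, finite or infinite, changes $f$ on the neighbourhood $\{f>f(a_s)/2\}$ of $a_s$. A local minimizer of a convex function is global, so $a_s$ remains the answer to the same query. By induction on $s$, the first $t$ queries and answers are unchanged, and hence so are $z_0,\dots,z_t$.

From a position $(t,f)$ over $K$ we can pass to a position over $K$ at time $t+1$. Let $a$ be the answer for $f$ at time $t$. Choose a nondegenerate closed interval $I'\subseteq I$ that avoids the second coordinate of $a$, and modify $f$ using $\psi(y,u):=d(u,I')$. As $c\to0$, the modified function tends uniformly to $f$. By compactness and uniqueness of the resolvent, the new answer at time $t$ tends to $a$. For small $c$, the function $\psi$ is therefore positive at the new answer, as required. We call this step \emph{waiting}.

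Suppose that we wait forever. The functions increase to a $1$-Lipschitz convex function that produces all the answers given. Its zero set is the product of $K$ with an intersection of nested compact intervals, and is thus nonempty. Since the method is convergent, the iterates tend to some $(y,u)$ with $y\in K$.

If $K\in\mathcal K_{l+1}$, choose $K'\in\mathcal K_l$ with $K'\subseteq K$ and $d(y,K')>1/(k+1)$. For all large $s$, the iterate $z_s$ is at distance more than $1/(k+1)$ from $K'\times[0,1]$. Interrupt the waiting at such a time $s$, and modify the current function using $\psi(y',u'):=d(y',K')$. This gives a position over $K'$ and leaves $z_0,\dots,z_s$ unchanged. If we wait from this position, the iterates tend to a point of $K'\times[0,1]$. Hence $d(z_s,z_t)>1/(k+1)$ for some $t>s$.

The next interruption can be placed after $t$. Starting over $Y$, we make $m$ interruptions in this way and then wait forever. The limit function has the required property.
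\end{proof}

The second example below exploits the poor centres of a simplex whose mass lies at its vertices, as does Rusciano's example in hyperbolic space \cite{Rus18}.

\begin{theorem}\label{lower}
Suppose that a convergent resolvent method on $X$ has depth at most $W(k)$ at $k$, for all $k$ and all Lipschitz convex functions.
\begin{enumerate}[(i)]
\item If $X=[0,1]^2$, then $W(k)\ge\lfloor\log_4k\rfloor$ for all $k\ge1$.
\item For every $n\ge2$ there is a compact CAT(0) space $X_n$, of diameter at most $2n+1$ and with modulus $\alpha(l)=n^n(3l+4)^{n+1}$, such that if $X=X_n$, then $W(n)\ge n(n-1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
In both cases we apply Proposition~\ref{adversary} and Lemma~\ref{fluct}.

(i) Take $Y=[0,1]$. Each point of an interval of length $\ell$ is at distance at least $\ell/4$ from one of its two outer quarters. Hence $Y\in\mathcal K_m$ whenever $4^m\le k$.

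(ii) Let $\Sigma:=\operatorname{conv}\{0,e_1,\dots,e_n\}\subseteq\R^n$. Start with one copy of $\Sigma$, and attach a new copy by its vertex $0$ at each $e_i$. Continue until there are $n$ generations of copies. Gluing at points preserves the CAT(0) property, so the result $Y$ is a compact CAT(0) space. All its points are within distance $n$ of the initial vertex $0$.

The space $X_n:=Y\times[0,1]$ is a union of fewer than $n^n$ copies of $\Sigma\times[0,1]$. Each of these lies in a ball of radius $\sqrt2$ in $\R^{n+1}$. Comparing volumes gives $P(r)\le n^n(1+2\sqrt2/r)^{n+1}$, and the stated modulus follows.

Let $k=n$. For a copy $\sigma$ of $\Sigma$ and a nonempty $S\subseteq\{1,\dots,n\}$, let $K(\sigma,S)$ be the face $\operatorname{conv}\{e_i\mid i\in S\}$ of $\sigma$ together with everything descending from its vertices. This set is closed and convex. Suppose that $|S|\ge2$ and $y\in K(\sigma,S)$. For some $i\in S$, the $i$-th coordinate of $\pi_\sigma(y)$ is at least $1/n$. That coordinate of $\pi_\sigma$ vanishes on $K(\sigma,S\setminus\{i\})$, so
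$$d\big(y,K(\sigma,S\setminus\{i\})\big)\ge\frac1n>\frac1{k+1}.$$
After $n-1$ such removals a single index remains. Unless $\sigma$ is in the last generation, the remaining set contains $K(\sigma',\{1,\dots,n\})$ for a child $\sigma'$ of $\sigma$. Going through all $n$ generations shows that $Y\in\mathcal K_{n(n-1)}$.
\end{proof}

Theorems~\ref{main} and \ref{lower} answer the question of the Introduction as follows.
\begin{enumerate}[(i)]
\item On the square one can take $\alpha(k)=O(k^2)$, so that $H^*(k)=O(\log k)$. For each $n\ge2$, the optimal exponent of $H^*(k)$ over spaces of dimension at most $n$ is therefore exactly $1$. We do not know whether the factor $H^*(k)^{o(1)}$ can be removed.
\item On $X_n$ we have $H(n)=O(n\log n)$, while the depth is at least $n(n-1)$. A bound for all compact CAT(0) spaces must therefore have exponent at least $2$, whichever polynomial in $b$ and $k$ is used as the argument of $\alpha$. We have not determined the best exponent in the interval $[2,6]$.
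\item The rates need no assumption on the weights. They improve on the depth $O(k^2)$ mentioned in the Introduction whenever $\log\alpha(k)=k^{o(1)}$. They count resolvent evaluations only, and we make no claim about the cost of computing the measures and centres.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{Bac13}
M. Ba\v c\'ak, The proximal point algorithm in metric spaces, Israel J. Math. 194 (2013), 689--701.

\bibitem{BCLLM18}
S. Bubeck, M. B. Cohen, J. R. Lee, Y. T. Lee, A. Madry, $k$-server via multiscale entropic regularization, Proceedings of STOC 2018.

\bibitem{BKLLS20}
S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke, Chasing nested convex bodies nearly optimally, Proceedings of SODA 2020.

\bibitem{Csi75}
I. Csisz\'ar, $I$-divergence geometry of probability distributions and minimization problems, Ann. Probab. 3 (1975), 146--158.

\bibitem{Gre79}
J. Greenberg, Consistent majority rules over compact sets of alternatives, Econometrica 47 (1979), 627--636.

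\bibitem{HLSW25}
S. Haslebacher, J. Lill, P. Schnider, S. Weber, Query-efficient fixpoints of $\ell_p$-contractions, arXiv:2503.16089, 2025.

\bibitem{Koh08}
U. Kohlenbach, {\it Applied Proof Theory: Proof Interpretations and their Use in Mathematics}, Springer, 2008.

\bibitem{Koh11}
U. Kohlenbach, On quantitative versions of theorems due to F. E. Browder and R. Wittmann, Adv. Math. 226 (2011), 2764--2795.

\bibitem{KL12}
U. Kohlenbach, L. Leu\c stean, Effective metastability of Halpern iterates in CAT(0) spaces, Adv. Math. 231 (2012), 2526--2556.

\bibitem{KLN18}
U. Kohlenbach, L. Leu\c stean, A. Nicolae, Quantitative results on Fej\'er monotone sequences, Commun. Contemp. Math. 20 (2018), 1750015.

\bibitem{KS14}
U. Kohlenbach, P. Safarik, Fluctuations, effective learnability and metastability in analysis, Ann. Pure Appl. Logic 165 (2014), 266--304.

\bibitem{LS18}
L. Leu\c stean, A. Sipo\c s, An application of proof mining to the proximal point algorithm in CAT(0) spaces, in: {\it Mathematics Almost Everywhere. In Memory of Solomon Marcus}, World Scientific, 2018.

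\bibitem{LiS93}
N. Linial, M. Saks, Low diameter graph decompositions, Combinatorica 13 (1993), 441--454.

\bibitem{MRG26}
D. Mart\'inez-Rubio, C. Guzm\'an, Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates, arXiv:2609.20701, 2026.

\bibitem{NY83}
A. Nemirovski, D. Yudin, {\it Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{NPP26}
M. Neri, N. Pischke, T. Powell, Generalized fluctuation bounds for stochastic algorithms in the presence of compactness, arXiv:2602.22741, 2026.

\bibitem{Rus18}
A. Rusciano, A Riemannian corollary of Helly's theorem, arXiv:1804.10738, 2018.

\bibitem{Sip22}
A. Sipo\c s, Revisiting jointly firmly nonexpansive families of mappings, Optimization 71 (2022), 3819--3834.

\bibitem{Stu03}
K.-T. Sturm, Probability measures on metric spaces of nonpositive curvature, Contemp. Math. 338 (2003), 357--390.

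\bibitem{Tao08}
T. Tao, Norm convergence of multiple ergodic averages for commuting transformations, Ergodic Theory Dynam. Systems 28 (2008), 657--688.

\end{thebibliography}
\end{document}
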